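# The Computational Price of Symmetric Losses in Learning from Complementary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses, such as the sigmoid and ramp losses, are a standard tool for learning from complementary, noisy, or positive and unlabeled data. Their guarantees concern the global risk minimizer and leave open whether training can find it. We show that in general it cannot, whatever the model and the optimizer. For every fixed number of classes, we construct $d$-dimensional problems that a linear model with a convex risk solves in polynomial time. On these problems, every procedure that sees the data through polynomially accurate gradients of symmetric losses stays at *chance accuracy* for $2^{\Omega(\sqrt d)}$ steps. For two classes separated with margin $\gamma$, we determine the price up to logarithmic factors. The best accuracy at polynomial cost is $1/2+\widetilde\Theta(\gamma)$, which the class means already attain, and polynomially small error costs $\exp(\widetilde\Theta(\gamma^{-1/2}))$. Finally, we prove a converse: among smooth label-dependent losses that treat the classes alike, the symmetric ones are exactly those with this obstruction.

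## 1 Introduction

A complementary label names one class that is wrong for a pattern. Ishida, Niu, Hu and Sugiyama [1] showed that such labels give an unbiased estimate of the classification risk when the loss is *symmetric*, meaning that its sum over all labels is constant. The same condition appears in positive-unlabeled learning [2] and in learning with noisy labels [3, 4, 5, 6], where it avoids the known failure of convex potentials [7]. The closing paragraph of [1] asks what role this condition plays.

Its statistical role is now well understood, but its effect on optimization is not. Networks trained with symmetric losses are observed to learn slowly or to underfit [8, 9]. One might blame a particular loss, architecture or optimizer, and hope that a better design would remove the difficulty. In this paper, we show that the condition itself is an obstruction. We prove three results.

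- **Chance accuracy for every model** (Theorem 5). For each fixed number $K\ge2$ of classes, there are distributions on which a linear classifier of polynomial norm has hinge risk at most $\varepsilon$. Yet training with symmetric losses needs cost $2^{\Omega(\sqrt d)}$ to get noticeably above accuracy $(1+\varepsilon)/K$. The model may have any architecture and any number of parameters.
- **The price for two classes** (Theorems 6 and 7). On noise-free data with margin $\gamma$, the best advantage over guessing at polynomial cost is $\gamma$, up to logarithmic factors. The logarithm of the cost of reaching error $\gamma^{1/4}$ is $\gamma^{-1/2}$, up to one logarithmic factor.
- **A converse** (Theorem 8). Every smooth non-symmetric loss that uses the label and treats the classes alike can solve these problems at polynomial cost.

Here cost counts gradient evaluations together with their precision. Our main lower bound also has versions for empirical and single-example gradients with added Gaussian noise.

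The closest earlier work concerns *correlational statistical queries* [10, 11], which is what gradients of binary symmetric losses are. Feldman showed that such queries can weakly learn a class under all distributions essentially only when it has a large-margin representation [12]. That result gives no obstruction on large-margin data. He later proved a superpolynomial lower bound for conjunctions when the target error tends to zero [13]. The related lower bounds for Massart noise are superpolynomial or quasi-polynomial [14, 15]. To our knowledge, neither an exponential lower bound nor the optimal advantage was known for adaptive correlational queries on large-margin data.

Three other lines of work are nearby. Long and Servedio [16] showed that the minimizer of one symmetric loss, the unhinged loss, can have chance accuracy. In our examples the minimizer of the sigmoid risk is accurate but cannot be found. Dagan and Feldman [17] gave an exponential bound for large-margin data when the queries are non-adaptive. Diakonikolas et al. [18] gave complementary-label problems that are hard for all statistical query algorithms, whereas ours are easy once the loss is changed.

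We borrow several ideas. Treating gradients as queries whose power depends on the loss follows [19, 20, 21]. Matching moments along a hidden direction is due to [22], and its combination with polynomial features appears in [15]. Our upper bound uses polynomial certificates as in [23] and margin reweighting as in [14]. The new ingredient is a family of distributions in which all classes share one large, easily visible component. That component reveals the classifier, and every symmetric loss cancels it.

## 2 Review of learning from complementary labels

Let $p(x,y)$ be a distribution of patterns $x$ in the unit ball of $\mathbb R^d$ and labels $y\in[K]=\{1,\dots,K\}$. The learner observes $(x,\bar y)$, where $\bar y$ is uniform on $[K]\setminus\{y\}$. We write $\bar p$ for the law of this pair. For every bounded function $\phi$,

$$\mathbb E_{\bar p}[\phi(x,\bar y)]=\frac1{K-1}\,\mathbb E_p\Big[\sum_{k=1}^K\phi(x,k)-\phi(x,y)\Big].\tag{1}$$

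A model $g_\theta:\mathbb R^d\to\mathbb R^K$ predicts the class with the largest score. A loss $\overline{\mathcal L}:\mathbb R^K\times[K]\to\mathbb R$ is *symmetric* if, for some constant $M$,

$$\sum_{k=1}^K\overline{\mathcal L}(g,k)=M\qquad\text{for all }g\in\mathbb R^K.\tag{2}$$

The one-versus-all and pairwise-comparison losses of [1] are

$$\overline{\mathcal L}_{\rm OVA}(g,\bar y)=\frac1{K-1}\sum_{k\ne\bar y}\ell(g_k)+\ell(-g_{\bar y}),\qquad \overline{\mathcal L}_{\rm PC}(g,\bar y)=\sum_{k\neq\bar y}\ell(g_k-g_{\bar y}).$$

Both satisfy (2) when $\ell(z)+\ell(-z)=1$ [1, Theorem 2], as holds for the sigmoid and ramp losses. The mean absolute error of a softmax output and the multi-class zero-one loss also satisfy (2).

We use two notions of an easy problem. For a matrix $W$ with rows $w_1,\dots,w_K$, define the hinge loss and its risk by

$$h(g,y)=\max_{k\ne y}\max(0,\,1+g_k-g_y),\qquad H(W)=\mathbb E_p[h(Wx,y)].$$

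The classification error of $W$ is at most $H(W)$. For $B\ge1$ and $\varepsilon\in(0,1)$, we call $p$ *$(B,\varepsilon)$-separable* if $H(W)\le\varepsilon$ for some $W$ with $\max_k\|w_k\|\le B$.

When $K=2$, we also write the labels as $\pm1$. We say that $p$ has *margin* $\gamma$ if $y\langle w,x\rangle\ge\gamma$ almost surely for some unit vector $w$. In this case complementary and ordinary labels determine each other.

## 3 Training with symmetric losses

In this section, we describe what a symmetric loss reveals about the data.

A *query* is a Borel function $\phi(x,k)$ with values in the Euclidean unit ball of $\mathbb R^q$, where $q$ is arbitrary. It is *centered* if $\sum_k\phi(x,k)=0$ for all $x$.

**Lemma 1.** *Let $\overline{\mathcal L}$ be symmetric and let $g_\theta$ be any model. Consider $\overline{\mathcal L}(g_\theta(x),k)-M/K$, or any of its derivatives in $\theta$. After division by a bound on its norm, this function is a centered query. Every centered query satisfies*

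$$\mathbb E_{\bar p}[\phi]=-\frac1{K-1}\mathbb E_p[\phi].\tag{3}$$

*Proof.* The first claim follows from (2) and its derivatives. The second follows from (1). ∎

The conclusion also holds for backpropagation through non-smooth units, because the Jacobian of the model does not depend on the label. For the ramp loss, it suffices to use the same derivative at its two kinks.

A *procedure* makes $Q$ adaptive queries and outputs a possibly randomized classifier. Its computation between queries is unrestricted. We consider three ways of answering a query $\phi$.

- **(O1) Finite precision.** The answer is any vector within distance $\tau\le1$ of $\mathbb E_{\bar p}[\phi]$. The *cost* of the procedure is $Q/\tau^2$.
- **(O2) Noisy batches.** The answer is the mean of $\phi$ over $n$ examples of an i.i.d. training set, plus $\mathcal N(0,\sigma^2I)$. The index sets of the batches are fixed in advance and may overlap or coincide.
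- **(O3) Noisy single examples.** The answer is $\phi$ at one fresh example, plus $\mathcal N(0,\sigma^2I)$ with $\sigma\ge2$.

Under (O1), a guarantee must hold for all valid answers, and a lower bound may choose the answers.

A procedure is *centered* if all its queries are. By Lemma 1, this covers gradient descent, Adam and second-order methods applied to symmetric losses. It allows weight decay, restarts, changes of architecture or of symmetric loss, and model selection by the zero-one validation score of [1]. Some limit on precision is necessary in this generality: an exact single-example gradient can reveal the example, and an unrestricted optimizer can then run any learning algorithm.

## 4 Lower bounds

In this section, we construct the hard distributions.

Fix an integer $t\ge16$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{t+2}$. For $v\in\mathbb S$ and $u$ uniform on $\mathbb S$, let $N$ be the law of $z=\langle v,u\rangle$. For a finite signed measure $A$ on $[-1,1]$, let $A^v$ be the measure on $\mathbb S$ that distributes $\langle v,u\rangle$ according to $A$ and is uniform on each level set of $\langle v,u\rangle$. Thus $N^v$ is the uniform distribution for every $v$. If $\delta_0$ is the unit mass at zero, then $\delta_0^v$ is uniform on the equator orthogonal to $v$.

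The first lemma moves the mass at zero slightly aside and hides the move in a thin background. The second shows that a fixed query cannot detect the move. Their proofs are in Appendices A and B.

**Lemma 2.** *Let $0\le\beta\le1/(16t)$ and $\alpha=16\beta^2t^{5/2}$. There is a Borel function $b:[-1,1]\to[0,2\alpha]$, vanishing on $\{|z|<\sin\beta\}$, such that the positive measure*

$$A_\beta=\frac{\cos^t\beta}{2}\big(\delta_{\sin\beta}+\delta_{-\sin\beta}\big)+b\,N$$

*has the same moments of degrees $0,\dots,t$ as $\delta_0+\alpha N$.*

We call the first term of $A_\beta$ its *core* and the second its *background*.

**Lemma 3.** *Let $\Delta=A_\beta-\delta_0-\alpha N$. For every bounded Borel function $a:\mathbb S\to\mathbb R$, with $u$ and $v$ uniform on $\mathbb S$,*

$$\mathbb E_v\Big[\Big(\int a\,d\Delta^v\Big)^2\Big]\le2^{-t}\,\mathbb E_u[a(u)^2].$$

Now take angles $0=\beta_1<\beta_2<\dots<\beta_K\le1/(16t)$, and put

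$$\alpha_k=16\beta_k^2t^{5/2},\qquad Z=K+\sum_k\alpha_k,\qquad \Phi(u)=\frac{(uu^\top,1)}{\sqrt2}.$$

The pattern $\Phi(u)$ is a unit vector in dimension $d=(t+2)^2+1$. Define $p_v$ by

$$\Pr(y=k,\ u\in E)=A_{\beta_k}^v(E)/Z,\qquad x=\Phi(u).\tag{4}$$

This is a probability distribution because $A_{\beta_k}$ has mass $1+\alpha_k$.

By Lemma 3, class $k$ looks like $\delta_0^v+\alpha_kN^v$ to any fixed query. The first term reveals $v$, but it is the same for all classes and cancels in a centered query. The second term does not depend on $v$. This gives the next lemma, proved in Appendix C.

**Lemma 4.** *Draw $v$ uniformly from $\mathbb S$ and run any centered procedure on $\bar p_v$. Its expected accuracy on $p_v$ is at most*

$$\frac{1+\alpha_K}{Z}+2^{-t/2}+\xi,$$

*where*

$$\xi=\begin{cases}Q\tau^{-2}2^{-t}&\text{under (O1)},\\[2pt] \sqrt{Q(n^{-1}+2^{-t})}\big/(2\sigma)&\text{under (O2)},\\[2pt] 3\sqrt Q/\sigma^2+Q\sigma^22^{-t}&\text{under (O3)}.\end{cases}\tag{5}$$

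It remains to choose the angles so that the problem is easy for a linear classifier.

**Theorem 5.** *Let $K\ge2$, $t\ge16$ and $\varepsilon\in(0,1)$, and put*

$$d=(t+2)^2+1,\qquad B=9\big(256\,t^{5/2}/\varepsilon\big)^{K-1}.$$

*There is a family $\{p_v\}$ of $(B,\varepsilon)$-separable distributions in dimension $d$ such that every centered procedure has expected accuracy at most*

$$\frac{1+\varepsilon}{K}+2^{-t/2}+\xi$$

*on a random member of the family, with $\xi$ as in (5).*

*Proof.* Let $r=\varepsilon/(256t^{5/2})$. Put $a_1=0$ and $a_k=r^{K+1-k}$ for $2\le k\le K$, and define $\beta_k\in[0,\pi/2]$ by $\sin^2\beta_k=a_k$. Since $a_k\le r\le1/(1024t^2)$, we have $\beta_k^2\le\frac{17}{16}a_k$. Hence $\beta_K\le1/(16t)$ and

$$\alpha_k\le17t^{5/2}a_k\le\varepsilon/2.$$

The accuracy bound now follows from Lemma 4 and $Z\ge K$.

To prove separability, write $z=\langle v,u\rangle$ and define the scores

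$$g_1=0,\qquad g_k=g_{k-1}+\frac{4z^2}{a_k}-2\quad(2\le k\le K).$$

They are linear in $x=\Phi(u)$, with weights

$$w_k=\sqrt2\Big(\sum_{i=2}^k\frac4{a_i}\,vv^\top,\ -2(k-1)\Big),\qquad \|w_k\|\le\sqrt2\,(5r^{1-K}+2K)\le B.$$

A point of class $k$ has $z^2\ge a_k$. Therefore $g_i-g_{i-1}\ge2$ for $2\le i\le k$, and no class below $k$ contributes to its hinge loss. In particular, class $K$ has zero loss.

On the core of class $k$ we have $z^2=a_k$, so $g_i-g_{i-1}\le4r-2\le-1$ for $i>k$. Thus every core has zero loss.

Only the backgrounds of the classes $2\le k<K$ remain. Such a background has probability at most $2\alpha_k/K$, and the loss on it is at most $1+\sum_{i>k}4/a_i\le6/a_{k+1}$. Consequently

$$H(W)\le\sum_{k=2}^{K-1}\frac{12\alpha_k}{Ka_{k+1}}\le204\,rt^{5/2}\le\varepsilon.\qquad∎$$

Fix $K$ and $\varepsilon$, so that $B$ is polynomial in $d$. Under (O1), exceeding accuracy $(1+\varepsilon)/K$ by any constant requires cost $2^{\Omega(\sqrt d)}$. Under (O2), training fails whenever $Q/\sigma^2\ll\min(n,2^t)$. Under (O3) with, for example, $\sigma=Q^{1/3}$, it fails whenever $1\ll Q\le2^{t/2}$. Section 6 shows that a convex risk solves the same problems at polynomial cost.

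The failure is one of optimization. Multiply the matrix $W$ above by $\ln(1/\varepsilon)$. The backgrounds have total probability at most $\varepsilon$, so the ordinary pairwise-comparison risk with the sigmoid loss is then at most $2(K-1)\varepsilon$. A misclassified point has loss at least $1/2$. Hence the minimizer of that risk over rows of norm at most $B\ln(1/\varepsilon)$ has error at most $4(K-1)\varepsilon$. By [1, Theorem 6], the empirical minimizer is nearly as good with polynomially many complementary labels.

For two classes, the construction is exactly separable.

**Theorem 6.** *Let $K=2$, let $\gamma>0$ be smaller than a suitable absolute constant, and let $d\ge1/\gamma$. Consider a centered procedure of cost $C\ge1$ under (O1).*

*(a) On some distribution with margin $\gamma$, its expected accuracy is at most*

$$\tfrac12+O\big(\gamma\log^{5/2}(C/\gamma)\big).$$

*(b) If its expected error is at most $\gamma^{1/4}$ on every distribution with margin $\gamma$, then $C\ge\exp(\Omega(\gamma^{-1/2}))$.*

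*Proof.* Let $16\le t\le1/(32\sqrt\gamma)$, and use (4) with $\beta_2=2\sqrt\gamma$. Since $(t+2)^2+1\le1/\gamma$, we can pad the patterns with zeros to dimension $d$.

Put $a=\sin^2\beta_2\ge3\gamma$. Class 1 has $z=0$ and class 2 has $z^2\ge a$. The direction $(vv^\top,-a/2)$ therefore separates them with margin at least

$$\frac{a}{2\sqrt2\sqrt{1+a^2/4}}\ge\frac a3\ge\gamma.$$

By Lemma 4, for some $v$ the expected error is at least

$$\frac1{2+64\gamma t^{5/2}}-2^{-t/2}-C2^{-t}.\tag{6}$$

For (a), take $t=\lceil2\log_2(C/\gamma)\rceil$, which is at least 16 for small $\gamma$. If $t\le1/(32\sqrt\gamma)$, then (6) is at least $\frac12-16\gamma t^{5/2}-2\gamma$. Otherwise $\gamma t^{5/2}\ge1/256$ and the claim is trivial.

For (b), take $t=\lfloor1/(32\sqrt\gamma)\rfloor$. Then $64\gamma t^{5/2}\le\gamma^{-1/4}/90$. For small $\gamma$, the first term of (6) is at least $3\gamma^{1/4}$, and $2^{-t/2}\le\gamma^{1/4}$. The assumed guarantee forces $C\ge\gamma^{1/4}2^t$. ∎

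By (3), the bounds under (O1) concern symmetric risks themselves, and the proofs apply equally to ordinary labels. They also apply to any other estimator whose population objective is such a risk, including the ramp-loss objective for positive-unlabeled learning in [2].

## 5 Matching upper bounds for two classes

In this section, we show that both parts of Theorem 6 are tight up to logarithmic factors. All queries below have the form $y\,a(x)$. Up to the factor $-1/4$, this is the gradient at $\theta=0$ of the sigmoid loss of the model $\langle\theta,a(x)\rangle$.

**Theorem 7.** *Let $K=2$ and $\gamma,\varepsilon\in(0,1/2]$. Under (O1), there are centered procedures with the following guarantees on every distribution with margin $\gamma$, in every dimension:*

*(a) accuracy at least $1/2+\gamma/4$, at cost $16/\gamma^2$;*

*(b) error at most $\varepsilon$, at cost $\exp\big(O(\gamma^{-1/2}\log(1/\varepsilon))\big)$.*

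*Proof.* Let $w$ be a unit vector attaining the margin.

(a) The vector $\mu=\mathbb E[yx]$ has $\|\mu\|\ge\langle w,\mu\rangle\ge\gamma$. Obtain $\hat\mu$ within $\gamma/4$ of it, and predict a random sign with mean $\langle\hat\mu,x\rangle/\|\hat\mu\|$. The correlation of this prediction with $y$ is

$$\langle\hat\mu,\mu\rangle/\|\hat\mu\|\ge\|\hat\mu\|-\gamma/4\ge\gamma/2.$$

(b) Let $m=\lceil\gamma^{-1/2}\log_2(8/\varepsilon)\rceil$ and $P(z)=T_m(1-2z)^2$, where $T_m$ is the Chebyshev polynomial. Then $P\ge0$ everywhere and $P\le1$ on $[0,1]$. For $z\le-\gamma$,

$$P(z)\ge\tfrac14(1+\sqrt\gamma)^{2m}\ge\tfrac14\,2^{2m\sqrt\gamma}\ge16/\varepsilon.$$

The Chebyshev recurrence shows that the absolute values of the coefficients of $P$ sum to at most $49^m$.

We maintain a vector $\hat w$ in the unit ball, initially zero. For $s=\pm1$, let $R_s$ be the set where $\operatorname{sign}\langle\hat w,x\rangle=s$, with $\operatorname{sign}0=1$. For unit vectors $w'$, define

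$$F_s(w')=\mathbb E\big[s\,y\,\mathbf 1_{R_s}(x)\,P(s\langle w',x\rangle)\big].$$

For each $s$, ask the query

$$y\,\mathbf 1_{R_s}(x)\,(x^{\otimes j})_{j=0}^{2m}\big/\sqrt{2m+1}$$

with precision $49^{-m}/\sqrt{2m+1}$. Its answer gives an estimate $\hat F_s$ within 1 of $F_s$, simultaneously for all $w'$.

Suppose the current error exceeds $\varepsilon$. Then some $R_s$ contains misclassified mass greater than $\varepsilon/2$, so $F_s(w)\le1-8=-7$. We may therefore stop if $\hat F_s(w')>-2$ for all $s$ and $w'$.

Otherwise we have found $s$ and $w'$ with $F_s(w')\le-1$. Put

$$\lambda(x)=\frac{\mathbf 1_{R_s}(x)\,P(s\langle w',x\rangle)}{|\langle\hat w,x\rangle|+\gamma/2},\qquad G=\mathbb E[\lambda(x)\,y\,x].$$

Since $\lambda\ge0$, we have $\langle w,G\rangle\ge\gamma\,\mathbb E\lambda$ and $\|G\|\le\mathbb E\lambda$. Since $\langle\hat w,x\rangle=s|\langle\hat w,x\rangle|$ on $R_s$,

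$$\langle\hat w,G\rangle=F_s(w')-\frac\gamma2\,\mathbb E[sy\lambda]\le-1+\frac\gamma2\,\mathbb E\lambda.$$

It follows that $\langle w-\hat w,G\rangle\ge1+\frac\gamma2\|G\|$.

As $\lambda\le2\cdot49^m/\gamma$, one query of precision $\gamma49^{-m}/8$ gives $\hat G$ within $1/4$ of $G$. Using $\|w-\hat w\|\le2$, we get $\langle w-\hat w,\hat G\rangle>\frac\gamma2\|\hat G\|$, and in particular $\hat G\ne0$. Replace $\hat w$ by the projection of $\hat w+\frac\gamma2\hat G/\|\hat G\|$ onto the unit ball. This decreases $\|w-\hat w\|^2$ by at least $\gamma^2/4$.

There are thus at most $4/\gamma^2$ updates, with three queries each, and two final queries. The total cost is $\exp(O(m))$. ∎

The direction in part (a) minimizes the unhinged loss of [4] over the unit ball. So, in the worst case and at polynomial cost, no combination of symmetric loss, architecture and optimizer improves on the advantage of this randomized rule by more than a polylogarithmic factor. Part (b) bounds the query cost only; we make no claim about the time spent between queries.

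## 6 Incorporation of a label-free term

Every loss is the sum of a symmetric loss and the label-free term $\frac1K\sum_k\overline{\mathcal L}(g,k)$. In this section, we show that any non-constant label-free term removes the obstruction.

A loss is *equivariant* if it is unchanged when the same permutation is applied to the scores and the label. It is *informative* if $\nabla_g\overline{\mathcal L}(g,k)$ depends on $k$ for some $g$.

**Theorem 8.** *Fix $K\ge2$ and a continuously differentiable, equivariant, informative loss $\overline{\mathcal L}$. The following are equivalent.*

*(i) $\overline{\mathcal L}$ is not symmetric.*

*(ii) Some procedure under (O1), whose queries are all gradients of $\overline{\mathcal L}$ for models of its choice, achieves error at most $2\varepsilon$ on every $(B,\varepsilon)$-separable distribution at cost $\mathrm{poly}(d,B,1/\varepsilon)$.*

*Proof.* If $\overline{\mathcal L}$ is symmetric, then (ii) contradicts Lemma 1 and Theorem 5 with $\varepsilon=1/10$ and $t\to\infty$.

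For the other direction, we first solve the problem with arbitrary queries. Let $\psi(x,k)$ be a subgradient of $h(Wx,k)$ in $W$; its norm is at most $\sqrt2$. By (1), the function

$$\sum_k\psi(x,k)-(K-1)\psi(x,\bar y)\tag{7}$$

has mean $\mathbb E_p[\psi]$ under $\bar p$. This is the unbiased estimator of [24], and its norm is at most $3K$.

Put $R=\sqrt KB$ and $\eta=\varepsilon/(4R)$. A query of precision $\eta/(3K)$ gives a subgradient of $H$ up to error $\eta$, and the resulting estimate has norm at most 2. Run projected subgradient descent on $\{W:\max_k\|w_k\|\le B\}$ from zero, with step size $R/(2\sqrt Q)$. The usual telescoping of squared distances shows that the average iterate has hinge risk at most

$$\varepsilon+2R/\sqrt Q+2R\eta.$$

This is at most $2\varepsilon$ for $Q=\lceil16R^2/\varepsilon^2\rceil$.

It remains to simulate arbitrary queries by gradients of $\overline{\mathcal L}$, in the spirit of [19, 21]. Let $V\subseteq\mathbb R^K$ be the span of the vectors $(\partial_i\overline{\mathcal L}(g,k))_{k\in[K]}$ over all $g$ and $i$. By equivariance, $V$ is invariant under permutations. It is therefore one of $\{0\}$, $\operatorname{span}(\mathbf 1)$, $\mathbf 1^\perp$ and $\mathbb R^K$. Informativeness excludes the first two. Non-symmetry excludes the third, since $V\subseteq\mathbf 1^\perp$ means that $\sum_k\overline{\mathcal L}(g,k)$ has zero gradient.

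Thus we can fix $K$ pairs $(g^{(j)},i_j)$ whose vectors form a basis of $\mathbb R^K$. Every query can be written as

$$\phi(x,k)=\sum_{j=1}^Kc_j(x)\,\partial_{i_j}\overline{\mathcal L}(g^{(j)},k),$$

where $\|c_j(x)\|$ is bounded by a constant depending only on $\overline{\mathcal L}$. The $j$-th term is the gradient at $\theta=0$ of the loss of the model $g^{(j)}+\langle\theta,c_j(x)\rangle e_{i_j}$. So $K$ gradient queries simulate $\phi$, and the cost grows by a constant factor. ∎

For the estimator (7), no change of model is needed: plain training of the linear model succeeds. It also succeeds under (O3). With $\sigma=Q^{1/3}$, the stochastic gradients are unbiased and have second moment at most $9K^2(1+Kd\sigma^2)$. The expected excess hinge risk is therefore $O(K^2B\sqrt d\,Q^{-1/6})$. This is the same noise level at which every symmetric loss fails in Theorem 5.

## 7 Conclusions

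We identified a computational role of the symmetric condition. The cancellation that makes a risk estimable from complementary labels also hides whatever the classes have in common, and that information can be indispensable. For every fixed number of classes, losing it can turn a convex problem of polynomial size into one that requires cost $2^{\Omega(\sqrt d)}$. For two classes, we obtained matching bounds up to logarithmic factors.

These are worst-case results for finite-precision or noisy gradients. They do not cover noiseless small-batch training, or methods that use label-free statistics, such as input standardization, batch normalization or an added non-symmetric loss. They show that some ingredient outside the centered model is necessary for any general guarantee.

Three questions remain. For $K\ge3$, our distributions have small but nonzero hinge risk, and we prove no lower bound under an exact margin. The norm $B$ in Theorem 5 grows exponentially with $K$, and we do not know whether it must. Finally, for two classes and a fixed accuracy strictly between $1/2$ and 1, the exponent of $1/\gamma$ in the logarithm of the cost lies between $2/5$ and $1/2$.

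## A Proof of Lemma 2

For $\beta=0$, take $b=0$. Assume from now on that $\beta>0$.

Under $N$, the angle $\omega=\arcsin z$ has density $\cos^t\omega/I$ on $[-\pi/2,\pi/2]$, where $I$ is the normalizing constant. Since $\cos\omega\le e^{-\omega^2/2}$ on this interval, $I\le\sqrt{2\pi/t}$. For a polynomial $P$, write

$$\|P\|_1=\int|P|\,dN,\qquad \widetilde P(\omega)=P(\sin\omega)\cos^t\omega.$$

Suppose that $\deg P\le j$, where $j\ge t$. Then $\widetilde P$ is a trigonometric polynomial of degree at most $j+t$. Since $|\widetilde P(\pi-\omega)|=|\widetilde P(\omega)|$, each of its Fourier coefficients has modulus at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}|\widetilde P|=\frac I\pi\|P\|_1.$$

There are at most $2(j+t)+1\le5j$ coefficients. Hence

$$\|\widetilde P\|_\infty\le\frac{5jI}\pi\|P\|_1\le\frac{4j}{\sqrt t}\|P\|_1.\tag{8}$$

Now let $\deg P\le t$. Bernstein's inequality states that $\|F'\|_\infty\le m\|F\|_\infty$ for a trigonometric polynomial $F$ of degree at most $m$. Applying it twice and using (8) gives $\|\widetilde P''\|_\infty\le16t^{5/2}\|P\|_1$. By Taylor's theorem,

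$$\Big|\frac{\widetilde P(\beta)+\widetilde P(-\beta)}2-P(0)\Big|\le8\beta^2t^{5/2}\|P\|_1=\frac\alpha2\|P\|_1.\tag{9}$$

Let $J=(-\sin\beta,\sin\beta)$. The first inequality in (8) and $\beta\le1/(16t)$ give

$$\int_J|P|\,dN=\frac1I\int_{-\beta}^\beta|\widetilde P|\le\frac{10\beta t}\pi\|P\|_1\le\frac14\|P\|_1.\tag{10}$$

On the polynomials of degree at most $t$, consider the linear functional

$$\Lambda(P)=P(0)-\frac{\widetilde P(\beta)+\widetilde P(-\beta)}2+\alpha\int_JP\,dN.$$

By (9) and (10),

$$|\Lambda(P)|\le\frac{3\alpha}4\|P\|_1\le\alpha\int_{J^c}|P|\,dN.$$

The Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$ give a Borel function $\rho$ on $J^c$ with $|\rho|\le\alpha$ and $\Lambda(P)=\int_{J^c}\rho P\,dN$. Set $b=\alpha+\rho$ on $J^c$ and $b=0$ on $J$. Then $0\le b\le2\alpha$, and

$$\int P\,dA_\beta=\frac{\widetilde P(\beta)+\widetilde P(-\beta)}2+\alpha\int_{J^c}P\,dN+\Lambda(P)=P(0)+\alpha\int P\,dN.\qquad∎$$

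## B Proof of Lemma 3

We use the following standard facts [25, Chapters 1 and 2]. The space $L^2(\mathbb S)$ is the orthogonal sum of the spaces of spherical harmonics of degrees $j\ge0$. Their dimensions are

$$D_j=\binom{j+t}t+\binom{j+t-1}t.$$

Let $M_za(v)$ be the average of $a$ over $\{u\in\mathbb S:\langle u,v\rangle=z\}$. The operator $M_z$ is a contraction on $L^2(\mathbb S)$, and it multiplies harmonics of degree $j$ by $P_j(z)$. Here $P_j$ is the Gegenbauer polynomial of degree $j$ with $P_j(1)=1$, and $\int P_j^2\,dN=1/D_j$.

We have $\int a\,d\Delta^v=\int M_za(v)\,d\Delta(z)$. This defines a bounded operator on $L^2(\mathbb S)$ that multiplies harmonics of degree $j$ by $\lambda_j=\int P_j\,d\Delta$. It suffices to prove that $\lambda_j^2\le2^{-t}$ for all $j$.

For $j\le t$, Lemma 2 gives $\lambda_j=0$. For $j>t$, we use $|b-\alpha|\le\alpha\le\sqrt t/16$, inequality (8), and $\|P_j\|_1\le D_j^{-1/2}$ to obtain

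$$|\lambda_j|\le2\|\widetilde P_j\|_\infty+\alpha\|P_j\|_1\le\frac{9j}{\sqrt t}\binom{j+t}t^{-1/2}.$$

The sequence $j^2/\binom{j+t}t$ is non-increasing for $j\ge t$, because the ratio of consecutive terms is

$$\frac{(1+1/j)^2}{1+t/(j+1)}\le1.$$

Therefore

$$\lambda_j^2\le\frac{81t}{\binom{2t}t}\le81t(2t+1)4^{-t}\le2^{-t},$$

where the last step holds for all $t\ge16$. ∎

## C Proof of Lemma 4

For a centered query $\phi$, define the reference values

$$m(\phi)=\frac1Z\sum_k\alpha_k\,\mathbb E_u[\phi(\Phi(u),k)],\qquad \bar m(\phi)=-\frac{m(\phi)}{K-1}.$$

They do not depend on $v$, and their norms are at most 1. Let $\Delta_k=A_{\beta_k}-\delta_0-\alpha_kN$. Since $\phi$ is centered, the contributions of $\delta_0^v$ cancel, leaving

$$\mathbb E_{p_v}[\phi]-m(\phi)=\frac1Z\sum_k\int\phi(\Phi(u),k)\,d\Delta_k^v(u).$$

Apply Lemma 3 to each coordinate of $\phi(\Phi(\cdot),k)$ and sum over the coordinates. Each integral has mean squared norm at most $2^{-t}$. The triangle inequality and $Z\ge K$ then give

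$$\mathbb E_v\big\|\mathbb E_{p_v}[\phi]-m(\phi)\big\|^2\le2^{-t}.\tag{11}$$

Put $e_v(\phi)=\|\mathbb E_{\bar p_v}[\phi]-\bar m(\phi)\|$. By (3) and (11), $\mathbb E_v[e_v(\phi)^2]\le2^{-t}$.

In the *reference run*, each query $\phi$ is answered by $\bar m(\phi)$, with the Gaussian noise added under (O2) and (O3). The queries and the output $f$ of this run are independent of $v$ and of the data. Given $f$, the query $\phi_f(x,k)=\Pr(f(x)=k)-1/K$ is centered, and

$$m(\phi_f)\le\frac1Z\Big(\alpha_K-\frac{Z-K}K\Big)=\frac{1+\alpha_K}Z-\frac1K.$$

The accuracy of $f$ is $1/K+\mathbb E_{p_v}[\phi_f]$. By (11), the expected accuracy of the reference run is therefore at most $(1+\alpha_K)/Z+2^{-t/2}$. We show that the real run gains at most $\xi$. Throughout, we condition on the internal randomness of the procedure.

*Case (O1).* Let the oracle return $\bar m(\phi)$ when $e_v(\phi)\le\tau$, and the true mean otherwise. The two runs agree unless some query of the reference run has $e_v(\phi)>\tau$. By Markov's inequality and a union bound, this has probability at most $Q\tau^{-2}2^{-t}$.

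*Case (O2).* Condition on $v$ and the training set. By the chain rule, the Kullback–Leibler divergence of the reference transcript from the real one is

$$\frac1{2\sigma^2}\sum_{i=1}^Q\mathbb E_{\rm ref}\big\|\hat\phi_i-\bar m(\phi_i)\big\|^2,$$

where $\phi_i$ is the $i$-th query and $\hat\phi_i$ is its batch mean. In the reference run, $\phi_i$ is independent of $v$ and the training set. Averaging over these, each expectation is at most $1/n+2^{-t}$. Pinsker's and Jensen's inequalities bound the average total variation distance by $\sqrt{Q(n^{-1}+2^{-t})}/(2\sigma)$.

*Case (O3).* Fix $v$, and call a query *bad* if $e_v(\phi)>1/\sigma$. Consider a query that is not bad. Let $\zeta$ and $\zeta'$ be independent copies of $\phi(x,\bar y)-\bar m(\phi)$, which has norm at most 2. The $\chi^2$-divergence of the real answer from the reference answer is

$$\mathbb E\exp\big(\langle\zeta,\zeta'\rangle/\sigma^2\big)-1\le\frac{e_v(\phi)^2}{\sigma^2}+\frac{16}{\sigma^4}\le\frac{17}{\sigma^4}.$$

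Here we used $\sigma\ge2$ and $e^s\le1+s+s^2$ for $|s|\le1$.

Define a hybrid run that answers bad queries as in the reference run and all other queries as in the real run. The Kullback–Leibler divergence is at most the $\chi^2$-divergence. So the chain rule and Pinsker's inequality place the hybrid run within total variation distance $3\sqrt Q/\sigma^2$ of the reference run.

The real and hybrid runs agree until the first bad query. Consequently, for a fresh test example,

$$\Pr_{\rm real}(\text{correct})\le\Pr_{\rm hybrid}(\text{correct, or some query is bad})\le\Pr_{\rm ref}(\text{correct})+\Pr_{\rm ref}(\text{some query is bad})+\frac{3\sqrt Q}{\sigma^2}.$$

Averaged over $v$, the probability of a bad query in the reference run is at most $Q\sigma^22^{-t}$, by Markov's inequality and a union bound. ∎
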